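\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Rank growth in semi-linear matrix differential equations,\\
and its consequences for tensor-based model reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor-based model reduction replaces the solution of $\dot X=AX+XB^T+f(X)$, where $f$ acts entrywise, by a matrix of low rank. This paper determines how large that rank may have to be. Let $A$ and $B$ be row diagonally dominant with non-positive diagonal, let $X(0)$ have rank one and entries in $[-1,1]$, and let $f(u)=u-u^3$ be the Allen--Cahn non-linearity. We prove that the worst-case rank needed for root-mean-square accuracy $\eps\le 1/2$ at a large time $T$, over such problems of all sizes, is $\eps^{-e^{\Theta(T)}}$. The upper bound holds for every analytic $f$ whose flow preserves $[-1,1]$ and for tensors of any order, with constants depending only on $f$. The doubly exponential growth in time already occurs for bounded symmetric graph Laplacians. A rank-one matrix of size $n$ can acquire numerical rank $n/\operatorname{polylog} n$ in time $O(\log\log n)$, and this order of time is optimal. In the same example, one vector POD mode represents the whole trajectory with an error that tends to zero. We also show that at every fixed positive time the worst-case error decays only algebraically with the rank. The lower bounds use specially constructed matrices, rather than the standard finite-difference ones.
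\end{abstract}

\section{Introduction}

Simulating a large dynamical system many times is affordable only if its state can be described by few variables. Model order reduction looks for such a description, usually by projecting on a subspace obtained from snapshots through proper orthogonal decomposition (POD) \cite{BGW}. Non-linear terms are then recovered from a few of their entries by the empirical interpolation method \cite{EIM} or its discrete form, DEIM \cite{DEIM}.

On a product domain, the state is naturally a matrix. A reaction--diffusion model then takes the form
\begin{equation}\label{eq:main}
\dot X(t)=AX(t)+X(t)B^T+f(X(t)),\qquad X(0)=X_0,
\end{equation}
with $f$ applied to each entry. Kirsten and Simoncini \cite{KS} reduce \eqref{eq:main} without vectorizing it, by writing $X(t)\approx V_1\tilde X(t)V_2^T$ and applying DEIM on both sides. Tripathi, Shekhawat and Weiland \cite{TSW} derive this interpolation from a tensor empirical interpolation method (TEIM). They show that it is cheaper than POD--DEIM at equal reduced dimension. In their Allen--Cahn experiment, which starts from a rank-one matrix, it is somewhat less accurate. They conclude that the choice between the methods depends on how good an approximation subspace the tensor basis provides for the given system.

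Every approximation $V_1\tilde XV_2^T$ has low rank, so this is first of all a question about the numerical rank of $X(t)$. The same question underlies dynamical low-rank approximation \cite{KL}. For differential Lyapunov and Riccati equations with an analytic semigroup and finite-rank data, Stillfjord \cite{St} proves that the $k$th singular value decays like $e^{-c\sqrt k}$. Kressner and Uschmajew \cite{KU} obtain algebraic rates for structured linear systems by balancing the convergence of an iteration against its rank growth. Marwah et al.\ \cite{MLLR} follow the Barron norm along an iteration for non-linear elliptic problems, with a bound that is not polynomial in the inverse accuracy. These results do not cover \eqref{eq:main}, for which fast decay has been observed numerically \cite{SG}.

Two questions are addressed here. The first is how fast the numerical rank can grow from rank-one data. For the Allen--Cahn non-linearity and diagonally dominant $A,B$ with non-positive diagonal, we show that the worst-case rank $R(T,\eps)$ at time $T$ and accuracy $\eps$ satisfies
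\[
\eps^{-e^{cT}}\le R(T,\eps)\le \eps^{-e^{CT}}\qquad (T\ge T_0,\ 0<\eps\le 1/2)
\]
with absolute constants $c,C,T_0>0$ (Theorem \ref{thm:sharp}). The second question is how much a tensor basis can lose against a vector basis. If $A$ and $B$ are also symmetric, the number of vector modes needed at a fixed accuracy grows at most linearly in $T$. The number of tensor modes can grow doubly exponentially, and no faster (Theorem \ref{thm:had} and Corollary \ref{cor:bases}). These are worst-case statements over a class of matrices that contains the usual finite-difference Laplacians. The lower bounds are not claimed for those particular matrices.

Section \ref{sec:upper} proves the upper bound for tensors of any order. Section \ref{sec:lower} constructs the solutions of large rank, and Section \ref{sec:mor} applies the results to model reduction.

\subsection{Notations}

For a matrix or tensor $X$, $\|X\|_\infty$ is the largest modulus of an entry and $\|X\|$ is the root mean square of the entries. Inner products of vectors are likewise averages over the index set. The singular values $\sigma_j(X)$ are normalized so that $\sum_j\sigma_j(X)^2=\|X\|^2$. The rank of a tensor is the least number of real rank-one terms that sum to it; this number also bounds its Tucker and tensor-train ranks. We put
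\[
\rank_\eps X=\min\{\rank Y:\ \|X-Y\|\le\eps\}.
\]
The signed power $[z]^a=\sgn(z)|z|^a$ is applied entrywise. The positive constants $c$ and $C$ may change from line to line.

\begin{definition}
A real square matrix $A$ is \emph{admissible} if $a_{ii}+\sum_{j\ne i}|a_{ij}|\le0$ for all $i$. It is a \emph{graph Laplacian} if it is symmetric, its off-diagonal entries are non-negative, and its rows sum to zero.
\end{definition}

Graph Laplacians are admissible. So are the standard second-difference matrices and first-order upwind matrices, for any mesh width. An admissible matrix satisfies $\|e^{tA}u\|_\infty\le\|u\|_\infty$ for $t\ge0$.

\section{Low-rank approximation of the solution using tensors}\label{sec:upper}

This section considers the order-$d$ version of \eqref{eq:main},
\begin{equation}\label{eq:tensor}
\dot X=LX+f(X),\qquad LX=\sum_{k=1}^d X\times_kA_k,\qquad \|X_0\|_\infty\le1,
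\end{equation}
where the admissible matrix $A_k$ acts on the $k$th index. We assume that
\begin{equation}\label{eq:F}
f\text{ is real analytic on a neighbourhood of }[-1,1],\qquad f(1)\le0\le f(-1).
\end{equation}
If $\|X\|_\infty\le1$ and an entry equals $\pm1$, the vector field does not increase the modulus of that entry. Hence the solution exists for all $t\ge0$ and satisfies $\|X(t)\|_\infty\le1$.

There are two difficulties. An entrywise power can raise the rank to the same power, so counting ranks along an iteration gives no polynomial bound. Moreover, the power series of the solution in the data converges only for a short time. We deal with the first by measuring a norm in place of the rank, and with the second by finding a class of approximable tensors that the flow preserves. The proof continues the solution analytically in an auxiliary parameter; compare \cite{WA}, where this is done for quantum dynamics.

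\subsection{The projective norm}

Let $\|X\|_\pi$ be the minimum of $\sum_j|c_j|$ over all representations
\[
X=\sum_jc_j\,u_j^{(1)}\otimes\dots\otimes u_j^{(d)},
\]
where $c_j\in\mathbb C$ and the vectors are real with entries in $[-1,1]$. For real $X$ the coefficients can be taken real. This is a form of the tensor algebra norm of Varopoulos \cite{Va}. Writing $\circ$ for the entrywise product, the definition gives
\begin{equation}\label{eq:pi}
\|X\|_\infty\le\|X\|_\pi,\qquad \|X\circ Y\|_\pi\le\|X\|_\pi\|Y\|_\pi,\qquad \|e^{tL}X\|_\pi\le\|X\|_\pi .
\end{equation}
The last inequality holds because $e^{tL}=e^{tA_1}\otimes\dots\otimes e^{tA_d}$. This operator is also a contraction for $\|\cdot\|_\infty$. A real rank-one tensor has $\|X\|_\pi=\|X\|_\infty$.

\begin{definition}
For $D\ge1$, the class $\mathcal P(D)$ consists of the real tensors $X$ with $\|X\|_\infty\le1$ such that, for every integer $k\ge1$, some real $Y_k$ satisfies $\|X-Y_k\|_\infty\le2^{-k}$ and $\|Y_k\|_\pi\le2^{Dk}$.
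\end{definition}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:F}. There are $h>0$ and $K\ge1$, depending only on $f$, such that a solution of \eqref{eq:tensor} with $X(0)\in\mathcal P(D)$ satisfies $X(t)\in\mathcal P(KD)$ for $0\le t\le h$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $f$. For some $\rho>1$, the Chebyshev series $f=\sum_ka_kT_k$ has $|a_k|\le C\rho^{-2k}$ \cite[Theorem 8.1]{Tr}. On the open Bernstein ellipse $\Omega$ with parameter $\rho$ we have $|T_k|\le\rho^k$. Choose an integer $b$ with $\rho^b\ge4$, and put
\[
f_j=\sum_{bj\le k<b(j+1)}a_kT_k,\qquad F(\lambda,u)=\sum_{j\ge0}\lambda^{j+1}f_j(u).
\]
Then $|f_j|\le C4^{-j}$ on $\Omega$. Thus $F$ is holomorphic and bounded by some $F_0>0$ for $|\lambda|\le2$ and $u\in\Omega$, and $F(1,\cdot)=f$.

Fix $\delta\le1/2$ such that $\Omega$ contains the closed $2\delta$-neighbourhood of $[-1,1]$. Fix $k_0$ with $6\cdot2^{-k_0}\le\delta$. From the approximants of $X(0)$ form
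\[
Y(\lambda)=Y_{k_0}+\sum_{j\ge1}\lambda^j(Y_{k_0+2j}-Y_{k_0+2j-2}).
\]
The $j$th difference has entries at most $5\cdot2^{-k_0}4^{-j}$ in modulus. Therefore $Y(1)=X(0)$, and $\|Y(\lambda)-X(0)\|_\infty\le\delta$ for $|\lambda|\le2$. Consider
\begin{equation}\label{eq:Z}
Z(t,\lambda)=e^{tL}Y(\lambda)+\int_0^te^{(t-s)L}F(\lambda,Z(s,\lambda))\,ds .
\end{equation}
While the entries of $Z$ lie in $\Omega$, we have $\|Z(t,\lambda)-e^{tL}X(0)\|_\infty\le\delta+F_0t$. The entries of $e^{tL}X(0)$ lie in $[-1,1]$. Hence the solution exists up to $h=\delta/F_0$, is holomorphic in $|\lambda|<2$, and has $\|Z\|_\infty\le2$. Its Taylor coefficients $Z_j(t)$ at $\lambda=0$ are real, and
\[
X(t)=Z(t,1)=\sum_{j\ge0}Z_j(t),\qquad \|Z_j(t)\|_\infty\le2^{1-j}.
\]

We now bound the same coefficients in the projective norm. Let $\Gamma=2^{Dk_0}$ and $|\lambda|\le r=2^{-C_*D}$. The moduli of the monomial coefficients of $T_k$ sum to at most $3^k$. If $C_*$ is large enough, then \eqref{eq:pi} gives, for every $D\ge1$,
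\[
\|Y(\lambda)\|_\pi\le\Gamma+2\Gamma\sum_{j\ge1}(4^Dr)^j\le2\Gamma,\qquad
\|F(\lambda,Z)\|_\pi\le C\sum_{j\ge0}\bigl(r(9\Gamma)^b\bigr)^{j+1}<\frac1h,
\]
the latter whenever $\|Z\|_\pi\le3\Gamma$. By \eqref{eq:Z} and continuity, $\|Z(t,\lambda)\|_\pi\le3\Gamma$ on $[0,h]$. Cauchy's estimate yields $\|Z_j(t)\|_\pi\le3\Gamma r^{-j}$.

The sum $\sum_{j\le k+1}Z_j(t)$ therefore differs from $X(t)$ by at most $2^{-k}$ in each entry. Its projective norm is at most $6\Gamma r^{-k-1}\le2^{KDk}$, where $K=3+k_0+2C_*$.
\end{proof}

\subsection{Final form of the upper bound}

\begin{theorem}\label{thm:upper}
Let $X$ solve \eqref{eq:tensor} with admissible $A_1,\dots,A_d$ and with $f$ satisfying \eqref{eq:F}. For $T\ge0$ and $0<\eps\le1/2$,
\[
\rank_\eps X(T)\le\eps^{-p},\qquad p=Ce^{CT}\log(2+\|X_0\|_\pi),
\]
where $C$ depends only on $f$.
\end{theorem}

\begin{proof}
We have $X_0\in\mathcal P(D_0)$ for $D_0=\log_2(2+\|X_0\|_\pi)$. Lemma \ref{lem:step} gives $X(T)\in\mathcal P(D)$ with $D=K^{\lceil T/h\rceil}D_0$. Taking $k=\lceil\log_2(2/\eps)\rceil$, we find a real $Y$ with $\|X(T)-Y\|\le\eps/2$ and $\|Y\|_\pi\le\eps^{-3D}$.

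It remains to apply Maurey's sampling argument \cite{Pi}. Write $Y=\sum_jc_jE_j$ as in the definition of the norm. Draw $m$ independent copies of $\|Y\|_\pi\sgn(c_j)E_j$, choosing $j$ with probability $|c_j|/\|Y\|_\pi$. Their average has rank at most $m$, and its expected squared distance from $Y$ is at most $\|Y\|_\pi^2/m$. So $m=\lceil4\eps^{-6D-2}\rceil\le\eps^{-11D}$ terms suffice.
\end{proof}

\section{Rank growth in the Allen--Cahn equation}\label{sec:lower}

In this section $d=2$ and $f(u)=u-u^3$. We show first that the dependence on $T$ in Theorem \ref{thm:upper} occurs, then that the dependence on $\eps$ occurs, and finally that they occur together. The following device, due to Gremban \cite{Gr}, allows couplings of either sign.

\begin{lemma}\label{lem:double}
Let $X$ solve \eqref{eq:main} with symmetric admissible $A,B$. Then $X\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ solves \eqref{eq:main} for two graph Laplacians whose diagonal entries are no larger in modulus. It has the same non-zero normalized singular values as $X$.
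\end{lemma}

\begin{proof}
Replace the index $i$ by $(i,s)$, $s=\pm1$. For $j\ne i$, join $(i,s)$ to $(j,s\sgn a_{ij})$ with weight $|a_{ij}|$. Join $(i,s)$ to $(i,-s)$ with weight $-\frac12(a_{ii}+\sum_{j\ne i}|a_{ij}|)$. The Laplacian of this graph maps $(su_i)$ to $(s(Au)_i)$. Do the same for $B$, and use that $f$ is odd. The $2\times2$ factor has rank one and norm one.
\end{proof}

\subsection{From rank one to a Hadamard matrix}\label{sec:had}

The aim is to make the solution approach the Hadamard matrix $((-1)^{\alpha\cdot\beta})$, where $\alpha,\beta\in\{0,1\}^N$. An entry near the unstable state $0$ amplifies a weak input until it saturates. If it drives a second entry with a smaller growth rate, the amplitude passed on is a signed fractional power of its own amplitude. Four such transfers will be enough. They imitate the classical computation of parity by threshold gates \cite{HMPST}, with the following lemma taking the place of the gates.

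\begin{lemma}\label{lem:kink}
Let $N\ge256$, $\eta=N^{-10}$, $\Theta=\{j\pm\eta:0\le j\le N\}$ and $0<a\le7/8$. For any $y_0,\dots,y_N\in[-1,1]$ there are weights $|x_\theta|\le N^{10}$ such that
\[
\sum_{\theta\in\Theta}x_\theta[i-\theta]^a=y_i\qquad(0\le i\le N).
\]
\end{lemma}

\begin{proof}
The matrix $G_{ij}=[i-j+\eta]^a-[i-j-\eta]^a$ has diagonal $2\eta^a$. By the mean value theorem its other entries have modulus at most $4\eta$. Since $4N\eta\le\eta^a$, it is invertible and $\|G^{-1}y\|_\infty\le\eta^{-a}$. Take $x_{j\mp\eta}=\pm(G^{-1}y)_j$.
\end{proof}

\begin{theorem}\label{thm:had}
There are absolute constants $C_0,N_0$ with the following property. For each $N\ge N_0$ there are graph Laplacians $A,B$, with diagonal entries in $[-1,0]$ and sizes between $2^N$ and $4N^42^N$, and a rank-one $X_0$ with $\|X_0\|_\infty\le1$. There are also a matrix $W$ with entries in $\{0,\pm1\}$ and a function $U:[0,\infty)\to[0,1]$, such that the Allen--Cahn solution satisfies:
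\begin{enumerate}
\item[(i)] $W$ has exactly $2^N$ non-zero singular values, all equal, and $\|W\|\ge0.99$.
\item[(ii)] $\|X(t)-U(t)W\|\le1/N$ for all $t\ge0$. On the support of $W$ this bound holds for each entry.
\item[(iii)] $U(t)\ge0.7$ and $\rank_{1/2}X(t)>2^{N-2}$ for all $t\ge C_0\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $A=\bigoplus_\alpha A_\alpha$ and $B=\bigoplus_\beta B_\beta$ symmetric and admissible, and apply Lemma \ref{lem:double} at the end. Every block $(\alpha,\beta)$ of $X_0$ will be the same matrix $gh^T$, so $X_0$ has rank one. The blocks evolve independently. We fix one of them; all estimates are uniform in $\alpha$ and $\beta$.

\emph{Step 1: an algebraic recursion.} The rows of the block are divided into four levels and its columns into two:
\[
I_0=\{*\},\quad I_1=\{0,\dots,N\},\quad I_2=\Theta,\quad |I_3|=N^4;\qquad J_0=\Theta,\quad |J_1|=N^4 .
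\]
Define matrices $P_1,\dots,P_4$ and $Z_0,\dots,Z_4$ as follows.
\begin{itemize}
\item On $I_0\times J_0$, let $Z_0=h^T$, where $h_\theta=(1+\theta)^9$.
\item On $I_1\times J_0$, let $Z_1=P_1[Z_0]^{8/9}-\mathbf 1h^T$, where $(P_1)_i=1+i$. Its entries are $(1+\theta)^8(i-\theta)$.
\item On $I_1\times J_1$, let $Z_2=[Z_1]^{7/8}P_2^T$. Each row of $P_2$ is $((1+\theta)^{-7}x_\theta)_\theta$. By Lemma \ref{lem:kink}, we can choose $x$ so that every column of $Z_2$ is $(1,(-1)^{\beta_1},\dots,(-1)^{\beta_N})^T$.
\item On $I_2\times J_1$, let $Z_3=P_3[Z_2]^{6/7}$, where $(P_3z)_\theta=\frac12\sum_{i\ge1}\alpha_i(z_0-z_i)-\theta z_0$. Its entries are $\alpha\cdot\beta-\theta$.
\item On $I_3\times J_1$, let $Z_4=P_4[Z_3]^{5/6}$. Each row of $P_4$ is given by Lemma \ref{lem:kink} with $y_i=(-1)^i$. Every entry of $Z_4$ is then $(-1)^{\alpha\cdot\beta}$.
\end{itemize}
Among the $P_k$, only $P_2$ depends on $\beta$ and only $P_3$ depends on $\alpha$. The sizes and entries of the $P_k$ are bounded by $N^C$. Every entry of every $Z_k$ has modulus in $[N^{-C},N^C]$.

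\emph{Step 2: the differential equation.} For $0\le k\le4$ let $\gamma_k=(9-k)/10$ and $U_k(z)=z(1+z^2/\gamma_k)^{-1/2}$. Then $U_k(ze^{\gamma_kt})$ solves $\dot u=\gamma_ku-u^3$, and $|U_k(z)|$ is comparable to $\min(1,|z|)$. A translation of the integration variable shows that
\begin{equation}\label{eq:transfer}
\int_{-\infty}^\infty e^{-\gamma_ks}\,U_{k-1}(ze^{\gamma_{k-1}s})\,ds=c_k[z]^{\gamma_k/\gamma_{k-1}}\qquad(1\le k\le4),
\end{equation}
with absolute constants $0<c_k<\infty$. These four exponents are the ones used in Step 1.

Let $\tau=K\log N$, where $K$ is a large absolute constant to be fixed below. Let $N$ be so large that $\tau\le N$. In the rest of the proof, $c$ and $C$ are absolute and do not depend on $K$. Put
\[
(\ell_1,\ell_2,\ell_3,\ell_4)=(2.4,\,1.4,\,0.6,\,0.5),\qquad \tilde P_k=c_k^{-1}e^{-\ell_k\tau}P_k,
\]
\[
A_\alpha=\begin{pmatrix}-\frac1{20}I&\tilde P_1^T&&\\ \tilde P_1&-\frac3{20}I&\tilde P_3^T&\\&\tilde P_3&-\frac5{20}I&\tilde P_4^T\\&&\tilde P_4&-\frac7{20}I\end{pmatrix},\qquad
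B_\beta=\begin{pmatrix}-\frac1{20}I&\tilde P_2^T\\ \tilde P_2&-\frac3{20}I\end{pmatrix}.
\]
Let $g$ equal $e^{-0.9\tau}$ on $I_0$, $-e^{-3.2\tau}$ on $I_1$, and zero elsewhere. Extend $h$ by zero to $J_1$. For large $K$, both matrices are admissible and $\|gh^T\|_\infty\le1$.

The entries in $I_i\times J_j$ form the \emph{class} $v=(i,j)$, with submatrix $X_v$ and rate $\gamma_v=\gamma_{i+j}$. Two classes are neighbours if they differ by one in one coordinate. For neighbours $v,w$, let $\ell_{vw}$ be the exponent $\ell_k$ of the block that couples them. An entry $u$ of class $v$ satisfies
\begin{equation}\label{eq:entry}
\dot u=\gamma_vu-u^3+\varphi,\qquad \varphi=\sum_w\varphi_w,\qquad |\varphi_w|\le N^Ce^{-\ell_{vw}\tau}\|X_w\|_\infty,
\end{equation}
where $w$ runs over the neighbours of $v$. Assign to each class the number $t_v$ in Table \ref{tab:classes} and the envelope
\[
E_v(t)=\min\{1,e^{\gamma_v(t-t_v\tau)}\}.
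\]
The classes $v_0,\dots,v_4$ carrying $Z_0,\dots,Z_4$ form the \emph{main path}. We write $t_k=t_{v_k}$ and $E_k=E_{v_k}$. Note that $\ell_k=\gamma_k(t_k-t_{k-1})$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c||c|c|c|}
\hline
 & $v_0$ & $v_1$ & $v_2$ & $v_3$ & $v_4$ & \multicolumn{3}{c|}{Other classes}\\ \hline
$v$ & $(0,0)$ & $(1,0)$ & $(1,1)$ & $(2,1)$ & $(3,1)$ & $(0,1)$ & $(2,0)$ & $(3,0)$\\ \hline
$\gamma_v$ & 0.9 & 0.8 & 0.7 & 0.6 & 0.5 & 0.8 & 0.7 & 0.6\\ \hline
$t_v$ & 1 & 4 & 6 & 7 & 8 & 2.7 & 4.8 & 5.5\\ \hline
$\gamma_vt_v$ & 0.9 & 3.2 & 4.2 & 4.2 & 4 & 2.16 & 3.36 & 3.3\\ \hline
\end{tabular}
\caption{Growth rates and envelope times of the eight classes.}\label{tab:classes}
\end{table}

\emph{Step 3: the envelopes bound the solution.} For neighbours $v,w$ and $t\ge0$, we claim that
\begin{equation}\label{eq:edges}
e^{-\ell_{vw}\tau}E_w(t)\le\begin{cases}E_v(t)&\text{if }(w,v)=(v_{k-1},v_k)\text{ for some }k,\\ e^{-\tau/25}E_v(t)&\text{otherwise.}\end{cases}
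\end{equation}
If $\gamma_w<\gamma_v$, Table \ref{tab:classes} gives $\gamma_wt_w\ge\gamma_vt_v-0.2$. So $E_w\le e^{0.2\tau}E_v$, while $\ell_{vw}\ge0.5$. If $\gamma_w>\gamma_v$, then $t_w<t_v$ and $E_w\le e^{\gamma_v(t_v-t_w)\tau}E_v$. The margin $\ell_{vw}-\gamma_v(t_v-t_w)$ is zero on the main path. Table \ref{tab:margins} lists the other six margins, and \eqref{eq:edges} follows.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$w$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(2,0)$ & $(2,0)$ & $(3,0)$\\ \hline
$v$ & $(0,1)$ & $(1,1)$ & $(2,0)$ & $(2,1)$ & $(3,0)$ & $(3,1)$\\ \hline
$\ell_{vw}$ & 1.4 & 2.4 & 0.6 & 1.4 & 0.5 & 1.4\\ \hline
Margin & 0.04 & 0.09 & 0.04 & 0.08 & 0.08 & 0.15\\ \hline
\end{tabular}
\caption{Margins of the forward couplings outside the main path.}\label{tab:margins}
\end{table}

Let $m_v$ be the maximum of $\|X_v(t)\|_\infty/E_v(t)$ on $[0,9\tau]$, and let $m=\max_vm_v$. For $t\ge t_v\tau$ this ratio is at most one. For $t\le t_v\tau$, since the cubic term only decreases $|u|$, equation \eqref{eq:entry} gives
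\[
\frac{|u(t)|}{E_v(t)}\le\frac{|u(0)|}{E_v(0)}+\int_0^t\frac{|\varphi(s)|}{E_v(s)}\,ds .
\]
By \eqref{eq:edges}, $m_{v_k}\le N^C(1+m_{v_{k-1}}+e^{-\tau/25}m)$ for $1\le k\le4$. The other four classes satisfy $m_v\le N^C(1+e^{-\tau/25}m)$. Substituting along the main path gives $m\le N^C(1+e^{-\tau/25}m)$. For large $K$ the last term is absorbed, and
\begin{equation}\label{eq:apriori}
\|X_v(t)\|_\infty\le N^CE_v(t)\qquad(0\le t\le9\tau).
\end{equation}

\emph{Step 4: the main path follows the recursion.} Call a quantity \emph{negligible} if its modulus is at most $N^Ce^{-c\tau}$. Only finitely many such bounds occur below. We fix $K$ so that all of them are at most $N^{-2}$.

For an entry $u$ of class $v_k$, let $z$ be the corresponding entry of $Z_k$, and put $u^*(t)=U_k(ze^{\gamma_k(t-t_k\tau)})$. We prove by induction on $k$ that
\begin{equation}\label{eq:claim}
u/u^*-1\ \text{ is negligible on }[t^*,9\tau],\qquad t^*=(t_k-\tfrac12)\tau .
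\end{equation}
Let $\psi=\varphi_{v_{k-1}}$, with $\psi=0$ if $k=0$. By \eqref{eq:edges} and \eqref{eq:apriori}, $(\varphi-\psi)/E_k$ is negligible on $[0,9\tau]$. On $[0,t^*]$, the ratio $u^3/E_k$ is negligible as well. Thus, up to a negligible error,
\begin{equation}\label{eq:voc}
\frac{u(t^*)}{E_k(t^*)}=\frac{u(0)}{E_k(0)}+\int_0^{t^*}\frac{\psi(t)}{E_k(t)}\,dt .
\end{equation}
The first term on the right is $h_\theta$ for $k=0$, is $-h_\theta$ for $k=1$, and vanishes for $k\ge2$.

For $k\ge1$ we have $\psi=c_k^{-1}e^{-\ell_k\tau}\sum_jp_ju_j$. Here $(p_j)$ is a row of $P_k$, and the $u_j$ are entries of class $v_{k-1}$, with corresponding entries $z_j$ of $Z_{k-1}$. With $s=t-t_{k-1}\tau$, the integrand in \eqref{eq:voc} is $c_k^{-1}e^{-\gamma_ks}\sum_jp_ju_j$. Both $e^{-\gamma_ks}|u_j|$ and $e^{-\gamma_ks}|u_j^*|$ are at most $N^Ce^{-|s|/10}$. So the range $|s|>\tau/2$ contributes a negligible amount to \eqref{eq:voc} and to \eqref{eq:transfer}. The range $|s|\le\tau/2$ lies in the domain of integration, and there the induction hypothesis replaces $u_j$ by $u_j^*$. Hence the integral is $\sum_jp_j[z_j]^{\gamma_k/\gamma_{k-1}}$ up to a negligible error.

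By Step 1, $u(t^*)/E_k(t^*)-z$ is therefore negligible. So is $u^*(t^*)/E_k(t^*)-z$. Since $|z|\ge N^{-C}$, we obtain \eqref{eq:claim} at $t=t^*$.

For $t\ge t^*$ we have $E_k\ge e^{-\gamma_k\tau/2}$. Also $|\psi|\le N^Ce^{-\gamma_k\tau}$, because $\ell_k\ge\gamma_k$ for $k\ge1$. Together with $|u^*|\ge N^{-C}E_k$, this shows that $\varphi/u^*$ is negligible on $[t^*,9\tau]$. The ratio $\varrho=u/u^*$ satisfies
\begin{equation}\label{eq:ratio}
\dot\varrho=-(u^*)^2\varrho(1+\varrho)(\varrho-1)+\varphi/u^* .
\end{equation}
While $\varrho>0$, the first term does not increase $|\varrho-1|$. Integrating the second term proves \eqref{eq:claim}.

\emph{Step 5: conclusion.} In class $v_4$ we have $u^*=(-1)^{\alpha\cdot\beta}U(t)$, where
\[
U(t)=(2+e^{8\tau-t})^{-1/2}.
\]
For $t\le7.5\tau$, both $u$ and $u^*$ are negligible. For $t\ge9\tau$ we have $(u^*)^2\ge1/3$ and $|\varphi|\le N^Ce^{-\tau/2}$. The first term of \eqref{eq:ratio} then damps $\varrho-1$ at a fixed rate, so $\varrho-1$ stays negligible. Thus $|u-u^*|\le N^{-2}$ for all $t\ge0$.

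Let $W$ equal $(-1)^{\alpha\cdot\beta}$ on class $v_4$ of block $(\alpha,\beta)$, and zero elsewhere. The other classes contain a fraction $O(N^{-3})$ of the entries, and those entries are bounded by one. This proves (ii). The non-zero part of $W$ is the Kronecker product of a Hadamard matrix with a matrix of ones, which proves (i).

Finally, $U(t)\ge0.7$ for $t\ge9\tau$. By (i) and (ii), a matrix of rank at most $2^{N-2}$ is then at distance at least $0.7\cdot0.99\sqrt{3/4}-1/N>1/2$ from $X(t)$. This proves (iii) with $C_0=9K$. Lemma \ref{lem:double} preserves all three properties and gives the stated sizes.
\end{proof}

If $n$ is the larger of the two sizes, the numerical rank in Theorem \ref{thm:had} exceeds $n/(16\log_2^4n)$ after time $O(\log\log n)$. Conversely, Theorem \ref{thm:upper} gives $\rank_{1/2}X(t)\le2^{Ce^{Ct}}$ for all admissible matrices and all rank-one data with $\|X_0\|_\infty\le1$. Reaching even rank $\sqrt n$ therefore takes time at least $c\log\log n-C$.

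\subsection{Dependence on the accuracy}\label{sec:trees}

We next fix the time and let the accuracy vary. Solutions of equations with polynomial non-linearity have classical expansions over trees \cite{McK}. Here $A$ and $B$ are themselves Laplacians of trees, and the leading term of the expansion will test whether two trees are isomorphic.

A \emph{ternary tree} is a rooted tree in which every internal vertex has three children. Up to isomorphism, four ternary trees have nine leaves. Let $M=9\cdot3^l$. Take the complete ternary tree of depth $l$, and replace each of its leaves by one of those four trees. Let $\mathcal F$ contain one tree from each isomorphism class obtained in this way, with its leaves numbered $1,\dots,M$. Each tree has $3(M-1)/2$ edges. The complete tree has $6^{(3^l-1)/2}$ automorphisms, so
\[
(4/\sqrt6)^{M/9}\le|\mathcal F|\le4^{M/9}.
\]

\begin{definition}\label{def:forest}
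Let $S\in\mathbb R^{n_1\times n_2}$ and $z>0$. The \emph{forest problem} for $(S,M,z)$ has rows $(\mathsf t,\xi,a,v)$, where $\mathsf t\in\mathcal F$, $\xi\in\{\pm1\}^M$, $a\in\{1,\dots,n_1\}^M$, and $v$ is a vertex of $\mathsf t$. For each $(\mathsf t,\xi,a)$, the matrix $A$ acts on $v$ as $z$ times the unweighted graph Laplacian $\Delta_{\mathsf t}$. The columns $(\mathsf s,\zeta,b,w)$ and the matrix $B$ are defined in the same way, with $n_2$ in place of $n_1$. The initial entry is $z\xi_i\zeta_jS_{a_ib_j}$ if $v$ is the $i$th leaf and $w$ is the $j$th leaf, and is zero otherwise.
\end{definition}

\begin{lemma}\label{lem:forest}
For each $T>0$ there is $C_T$ with the following property. Suppose that $\|S\|_\infty\le1$ and $\sqrt q\,\sigma_q(S)\ge1/4$, and let $M=9\cdot3^l$. Then for some $z\in(0,1/16]$ the solution of the forest problem satisfies
\[
\rank_\eps X(T)>\tfrac12\max\bigl\{(4/\sqrt6)^{M/9},\ (q/\sqrt6)^M\bigr\}\qquad\text{for }\eps\le e^{-C_TM}.
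\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $T$. Allow $z$ to be complex, with $|z|\le z_0=e^{-3T}/16$. The trees have degree at most four. So while $\|X\|_\infty\le1$, this norm grows at rate at most $2+16|z|\le3$. Hence $X(T)$ is holomorphic near the closed disc, and $\|X(T)\|_\infty\le1$ there.

\emph{Step 1: the leading term.} Fix $\mathsf t,\mathsf s,a,b$, and regard $\xi$ and $\zeta$ as indeterminates. With $(\mathcal Ku)(t)=\int_0^te^{t-s}u(s)\,ds$, the corresponding block satisfies
\begin{equation}\label{eq:picard}
X=e^tX(0)+\mathcal K\bigl(z\Delta_{\mathsf t}X+zX\Delta_{\mathsf s}-X\circ X\circ X\bigr).
\end{equation}
Since $X=O(z)$, this determines the coefficient of $z^k$ from the lower ones. For a multi-index $\mu$, let $d(v,\mu)$ be the number of edges in the smallest subtree containing $v$ and the leaves in the support of $\mu$. Every monomial $z^k\xi^\mu\zeta^{\mu'}$ of $X_{vw}$ satisfies
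\begin{equation}\label{eq:order}
|\mu|=|\mu'|\ge1,\qquad k\ge|\mu|+d(v,\mu)+d(w,\mu').
\end{equation}
This follows by induction on $k$. A coupling term adds one power of $z$ and changes one of the two edge counts by at most one. For the cubic term, $d(v,\cdot)$ is subadditive.

Call a monomial \emph{tight} if the last inequality in \eqref{eq:order} is an equality. Apart from the initial data, tight monomials arise only from tight ones, and in just two ways. One is a coupling step that increases an edge count. The other is a product of three monomials whose subtrees are edge-disjoint in both $\mathsf t$ and $\mathsf s$.

Let $\xi^{(v)}$ be the product of the $\xi_i$ over the leaves of the subtree $\mathsf t_v$ rooted at $v$. Define $\zeta^{(w)}$ likewise. Let $G_{vw}(t)$ be the coefficient in $X_{vw}$ of the tight monomial with factor $\xi^{(v)}\zeta^{(w)}$. For two leaves, $G_{vw}=e^tS_{a_ib_j}$. For a leaf and an internal vertex, $G_{vw}=0$ by \eqref{eq:order}.

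Suppose now that $v$ and $w$ have children $v_1,v_2,v_3$ and $w_1,w_2,w_3$. The leaves of $\mathsf t_v$ already span a subtree containing $v$, and similarly for $w$. So no coupling step contributes to $G_{vw}$. In a product, edge-disjointness forces the three factors to be $\xi^{(v_j)}\zeta^{(w_{\pi(j)})}$ for a permutation $\pi$ of $\{1,2,3\}$.

Consider one such factor, belonging to children $v',w'$. At the positions $(v,w)$, $(v',w)$ and $(v,w')$ it cannot arise tightly from a product, since all three subtrees would share the edge $vv'$ or the edge $ww'$. It therefore comes from $(v',w')$ by one row step and one column step, in either order. Its coefficient at $(v,w)$ is $2\mathcal K^2G_{v'w'}$. Consequently
\[
G_{vw}=-48\,\mathcal K\sum_{\pi}\prod_{j=1}^3\mathcal K^2G_{v_jw_{\pi(j)}}.
\]
Define $\omega_v=e^t$ at the leaves and $\omega_v=-48\,\mathcal K\prod_j\mathcal K^2\omega_{v_j}$ at internal vertices. Induction gives
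\begin{equation}\label{eq:iso}
G_{vw}(t)=\omega_v(t)\sum_{\pi:\mathsf t_v\to\mathsf s_w}\ \prod_{i\text{ leaf of }\mathsf t_v}S_{a_ib_{\pi(i)}},
\end{equation}
where $\pi$ now runs over the isomorphisms of rooted trees.

Each $\omega_v$ has constant sign. Let $M_v$ be the number of leaves of $\mathsf t_v$. Every internal vertex contributes seven integrations, and $\mathcal Kt^k\ge t^{k+1}/(k+1)$. The power of $t$ reached at $v$ is $7(M_v-1)/2\le4M_v$. Therefore
\begin{equation}\label{eq:weight}
|\omega_{\rm root}(T)|\ge T^{7(M-1)/2}\prod_{v\text{ internal}}(4M_v)^{-7}\ge e^{-CM}.
\end{equation}
The last step uses that at most $M$ internal vertices have $M_v\le9$, and that $3^{l-j}$ vertices have $M_v=9\cdot3^j$ for $1\le j\le l$.

Multiply the root--root entry by $\prod_i\xi_i\prod_j\zeta_j$ and average over all signs. Only monomials that are odd in every $\xi_i$ and $\zeta_j$ survive. By \eqref{eq:order}, the average is
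\begin{equation}\label{eq:lead}
z^\nu G_{\rm root,root}(T)+O(z^{\nu+1}),\qquad \nu=M+3(M-1).
\end{equation}

\emph{Step 2: a large minor.} Let $x_k,y_k$ be orthonormal left and right singular vectors of $S$. Colour the leaves of the trees of $\mathcal F$ with colours $1,\dots,q$. Choose one representative $(\mathsf t,\kappa)$ of each isomorphism class of coloured trees, and let $Q$ be their number. A tree of $\mathcal F$ has at most $6^{M/2}$ automorphisms, so
\[
Q\ge\max\{|\mathcal F|,(q/\sqrt6)^M\}.
\]
Put $m=|\mathcal F|(3M-1)/2\le e^{CM}$. Associate with $(\mathsf t,\kappa)$ the vector that equals $\sqrt m\prod_i\xi_ix_{\kappa_i}(a_i)$ on the rows $(\mathsf t,\xi,a,\text{root})$ and vanishes on all other rows. These $Q$ vectors are orthonormal. Define $Q$ orthonormal vectors on the columns in the same way, using $\zeta$ and $y_k$.

Let $H(z)$ be the $Q\times Q$ compression of $X(T)$ to these two systems. Bessel's inequality gives $\sum_{i,j}|H_{ij}|^2\le\|X(T)\|^2\le1$. In \eqref{eq:iso}, averaging over $a$ and $b$ leaves only the isomorphisms that preserve colours, and each contributes $\prod_i\sigma_{\kappa_i}(S)$. So by \eqref{eq:weight} and \eqref{eq:lead}, $H(z)=z^\nu(H_0+O(z))$, where $H_0$ is diagonal with entries of modulus at least $e^{-CM}\sigma_q(S)^M$.

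Let $\Phi(z)=\det(\sqrt Q\,H(z))=z^{\nu Q}\Psi(z)$. The inequality of arithmetic and geometric means gives $|\Phi|\le1$ on the disc, so $|\Psi|\le z_0^{-\nu Q}\le e^{CMQ}$ there. The lower bounds for $Q$ and $\sigma_q(S)$ give $|\Psi(0)|\ge e^{-CMQ}$. The two-constants theorem \cite[Section 4.3]{Ra}, applied in the disc slit along $[z_0/2,z_0]$, states that
\[
|\Psi(0)|\le\Bigl(\max_{[z_0/2,z_0]}|\Psi|\Bigr)^{\vartheta}\Bigl(\max_{|z|\le z_0}|\Psi|\Bigr)^{1-\vartheta},
\]
where the absolute constant $\vartheta\in(0,1)$ is the harmonic measure of the slit at the origin. Hence $|\Phi(z)|\ge e^{-CMQ}$ for some real $z\in[z_0/2,z_0]$.

For this $z$, let $s_1\ge\dots\ge s_Q$ be the ordinary singular values of $\sqrt Q\,H(z)$. Since $\sum_js_j^2\le Q$ and $s\le e^{s^2/2}$, we have $\prod_{j\le Q/2}s_j\le e^{Q/2}$. So $\prod_{j>Q/2}s_j\ge e^{-CMQ}$, and the inequality of means gives $Q^{-1}\sum_{j>Q/2}s_j^2\ge e^{-CM}$. Compression increases neither rank nor error. The last quantity is therefore a lower bound for the squared distance from $X(T)$ to the matrices of rank at most $Q/2$.
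\end{proof}

\begin{theorem}\label{thm:alg}
For every $T>0$ there is $c_T>0$ such that the following holds for all sufficiently small $\eps$. There are graph Laplacians $A,B$ of forests, with degrees at most four and diagonal entries in $[-1,0]$, and a rank-one $X_0$ with $\|X_0\|_\infty\le1$, whose Allen--Cahn solution has $\rank_\eps X(T)\ge\eps^{-c_T}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:forest} with the $1\times1$ matrix $S=(1)$ and $q=1$. Let $M$ be the largest power of three with $C_TM\le\log(1/\eps)$. The initial matrix of this forest problem has rank one.
\end{proof}

Thus no bound of the kind known for Lyapunov and Riccati equations \cite{St} holds uniformly for \eqref{eq:main}. This remains so for short times and for bounded, sparse, symmetric coefficients.

\subsection{Final form of the lower bound}

Let $R(T,\eps)$ be the supremum of $\rank_\eps X(T)$ over the solutions of \eqref{eq:main} with $f(u)=u-u^3$. The supremum runs over constant admissible matrices $A,B$ of all sizes, not necessarily symmetric, and over rank-one data with $\|X_0\|_\infty\le1$.

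\begin{theorem}\label{thm:sharp}
There are absolute constants $c,C,T_0>0$ such that
\[
\eps^{-e^{cT}}\le R(T,\eps)\le\eps^{-e^{CT}}\qquad\text{for all }T\ge T_0\text{ and }0<\eps\le1/2 .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, let $N=\lfloor e^{(T-1)/C_0}\rfloor$, which is at least $N_0$ for large $T$. It suffices to show that $R(T,\eps)\ge\eps^{-cN}$. Let $C_1$ be the constant of Lemma \ref{lem:forest} for time one. If $\eps>e^{-9C_1}$, the bound $R(T,\eps)>2^{N-2}$ from Theorem \ref{thm:had} is enough.

Otherwise, let $M\ge9$ be the largest power of three with $C_1M\le\log(1/\eps)$. Let $X'$ be the solution in Theorem \ref{thm:had}, with matrices $A',B'$. Put $S=X'(T-1)$ and $q=2^{N-1}$. With $U=U(T-1)$, Weyl's inequality gives
\[
\sigma_q(S)\ge\sigma_{2q}(UW)-\sigma_{q+1}(S-UW)\ge\frac{0.69}{\sqrt{2q}}-\frac1{N\sqrt q}\ge\frac1{4\sqrt q}.
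\]
By Lemma \ref{lem:forest}, some forest problem $(S,M,z)$ has $\eps$-rank greater than $\frac12(q/\sqrt6)^M\ge\eps^{-cN}$ at time one.

We now reach the initial matrix of this problem from rank-one data. Fix $\mathsf t$, $\xi$, a leaf $i$, and all labels $a_j$ with $j\ne i$. As $a_i$ varies, the rows at this leaf form a copy of the index set of $A'$. Let $A'$ act on each such copy, and let the rows at internal vertices be uncoupled. Treat the columns likewise with $B'$. Start from the matrix with entries $\xi_i\zeta_jX'(0)_{a_ib_j}$ at pairs of leaves and zero elsewhere; it has rank one. Since $f$ is odd, the solution has entries $\xi_i\zeta_jX'(t)_{a_ib_j}$ at pairs of leaves and stays zero elsewhere.

Use these coefficients on $[0,T-1-\delta]$. On $[T-1-\delta,T-1]$ use $A=\delta^{-1}(\log z)I$ and $B=0$, which multiplies the state by $z$ up to $O(\delta)$. On $[T-1,T]$ use the forest matrices. As $\delta\to0$, the final state tends to the forest solution at time one. The condition $\rank_\eps X>r$ is open in $X$, so the lower bound persists for small $\delta$. Finally, Lemma \ref{lem:clock} in the appendix replaces these piecewise constant coefficients by constant ones.
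\end{proof}

\section{Model reduction: POD bases vs.\ tensor bases}\label{sec:mor}

A reduced model uses the same bases on the whole interval $[0,T]$. For symmetric coefficients, this does not change the form of the upper bound.

\begin{corollary}\label{cor:bases}
Let $A,B$ be symmetric and admissible, let $f$ satisfy \eqref{eq:F}, and let $X_0$ have rank one with $\|X_0\|_\infty\le1$. Let $T\ge0$ and $0<\eps\le1/2$. With $C$ depending only on $f$, the following hold.
\begin{enumerate}
\item[(a)] There is a set of at most $C(1+T)\eps^{-3}$ snapshots such that every $X(t)$, $0\le t\le T$, is within $\eps/2$ of one of them.
\item[(b)] There are matrices $V_1,V_2$, independent of $t$ and with at most $\eps^{-Ce^{CT}}$ columns each, such that $\min_{\tilde X}\|X(t)-V_1\tilde XV_2^T\|\le\eps$ for $0\le t\le T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $f_*=\max_{[-1,1]}|f|$ and $\delta=\eps/(2+4f_*)$. On an interval $[t_0,t_0+\delta]$, the solution is within $f_*\delta$ of $Y(t)=e^{(t-t_0)L}X(t_0)$. The operator $L$ is self-adjoint and negative semidefinite. Expanding in its eigenvectors gives
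\[
\|Y(t)-Y(t')\|^2\le\|Y(t)\|^2-\|Y(t')\|^2\qquad(t\le t').
\]
Since $\|Y\|^2$ decreases within $[0,1]$, the interval splits into at most $\delta^{-2}+1$ pieces on each of which $Y$ varies by at most $\delta$. On each piece $X$ varies by at most $\eps/2$. One snapshot per piece gives (a).

For (b), approximate each snapshot to within $\eps/2$ by Theorem \ref{thm:upper}. Let $V_1$ and $V_2$ span the column spaces and the row spaces of all these approximants.
\end{proof}

Theorem \ref{thm:had} shows that the difference between (a) and (b) is real. In that example the span of $W$ approximates every snapshot to within $1/N$. The first POD mode of any set of snapshots does at least as well in mean square. Moreover, $f(U(t)W)=f(U(t))W$, and $f$ has Lipschitz constant two on $[-1,1]$. So interpolation with the single basis element $W$, at one entry of its support, recovers $f(X(t))$ to within $4/N$.

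In contrast, an approximation $V_1\tilde XV_2^T$ with error at most $1/2$ at a time $t\ge C_0\log N$ needs more than $2^{N-2}$ columns in each factor. This is independent of how the bases and the interpolation points are chosen, and it also applies to time-dependent bases. Table \ref{tab:compare} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem} & \textbf{Vector basis} & \textbf{Tensor basis, per direction}\\ \hline
Any problem of Corollary \ref{cor:bases} & $\le C(1+T)\eps^{-3}$ & $\le\eps^{-Ce^{CT}}$\\ \hline
Theorem \ref{thm:had}, $N=\lfloor e^{T/C_0}\rfloor$, $1/N\le\eps\le1/2$ & $1$ & $>2^{N-2}$\\ \hline
\end{tabular}
\caption{Number of basis elements needed for accuracy $\eps$ on $[0,T]$, for large $T$.}\label{tab:compare}
\end{table}

\section{Conclusion}

For the Allen--Cahn equation with admissible coefficients and bounded rank-one data, the worst-case numerical rank at large times is $\eps^{-e^{\Theta(T)}}$. On a fixed time interval the required rank is polynomial in $1/\eps$, whatever the size or stiffness of the system. This bound extends to tensors of any order and to all non-linearities satisfying \eqref{eq:F}. On longer intervals, the product structure of the equation and of the data does not by itself keep the rank small. A time of order $\log\log n$ can make a tensor basis nearly useless for a trajectory that one vector mode represents well.

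The constants $c$ and $C$ in Theorem \ref{thm:sharp} are not matched. Its lower bound uses non-symmetric matrices, although the growth in $T$ and the growth in $1/\eps$ each occur separately for symmetric ones. The growth in time for tridiagonal second-difference matrices is not determined here and may be much slower.

\appendix
\section{Removal of time-dependent coefficients}

\begin{lemma}\label{lem:clock}
Let $X$ solve \eqref{eq:main} on $[0,T]$ with $f(u)=u-u^3$, piecewise constant admissible matrices $A(t),B(t)$, and rank-one data with $\|X_0\|_\infty\le1$. Then $\rank_\eps X(T)\le R(T,\eps)$.
\end{lemma}

\begin{proof}
We add a discrete clock to each index. Let $J$ be a large integer, $\nu=J/T$ and $j^-=\max(j-1,0)$. On block vectors $(u_0,\dots,u_J)$ define
\[
(\tilde Au)_j=A(j/\nu)u_j+\nu(u_{j^-}-u_j),
\]
and define $\tilde B$ likewise. These constant matrices are admissible. Let $(X_{jk})$ be the corresponding solution with $X_{jk}(0)=X_0$ in every block. Its initial matrix has rank one.

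Put $e_{jk}(t)=\|X_{jk}(t)-X(t)\|_\infty$. Let $\delta_j(t)$ be the sum of the maximum row-sum norms of $A(j/\nu)-A(t)$ and $B(j/\nu)-B(t)$. Evaluate the equation for $X_{jk}-X$ at an entry of largest modulus. Admissibility and $f'\le1$ give, for almost every $t$,
\[
\dot e_{jk}\le e_{jk}+\delta_j+\delta_k+\nu(e_{j^-k}-e_{jk})+\nu(e_{jk^-}-e_{jk}).
\]
Let $(p_j(t))_j$ be the distribution of $\max(J-\Pi,0)$, where $\Pi$ is Poisson with mean $\nu(T-t)$. For any numbers $y_j$ it satisfies $\sum_j\dot p_jy_j=-\nu\sum_jp_j(y_{j^-}-y_j)$. Hence $\bar e=\sum_{j,k}p_jp_ke_{jk}$ satisfies
\[
\dot{\bar e}\le\bar e+2\sum_jp_j\delta_j,\qquad \bar e(0)=0,\qquad \bar e(T)=e_{JJ}(T).
\]
As $J\to\infty$, the ratio $j/\nu$ converges to $t$ in probability under $p(t)$. The bounded function $\sum_jp_j\delta_j$ therefore tends to zero except at the switching times. Gronwall's inequality gives $X_{JJ}(T)\to X(T)$.

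No lower level depends on level $J$. We may thus repeat this level arbitrarily often, in the rows and in the columns, without changing any block of the solution. The matrices remain admissible and the data remain of rank one. Apart from an arbitrarily small fraction of its rows and columns, the final state is then $\mathbf 1\mathbf 1^T\otimes X_{JJ}(T)$. For each $r$, its distance from the matrices of rank at most $r$ can therefore be made arbitrarily close to that of $X(T)$. Taking $r=\rank_\eps X(T)-1$ proves the lemma.
\end{proof}

\end{document}
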